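# Memoryless Affine Relaxations of Best Responses: an Emulation Theorem and a Sharp Spectral Condition for Approximating a Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a relaxed best response algorithm, each player replaces the current strategy by an affine combination of that strategy and of the best response, and stores nothing else. We study what such algorithms can do when the two weights are arbitrary real numbers that vary with the step. We consider two-player games on Hilbert spaces whose best responses are single-valued and Lipschitz continuous, with Lipschitz derivatives. Their composition is denoted by $\rho$.

Firstly, we prove that these weights can replace memory. Take any finite algorithm that starts from a best response and forms preset affine combinations of its initial point and of all the values of $\rho$ computed so far. Its output is reproduced, to any accuracy, by one finite sequence of weights. This sequence is the same for all games and initial points with given bounds on the Lipschitz constants and on the initial residual. Then, we show that an explicit periodic sequence of weights converges linearly, from all initial points with a given residual bound, whenever the resolvents of $D\rho$ are uniformly bounded along a path from $1$ to infinity. If the spectrum separates $1$ from infinity, neither relaxations nor the above algorithms with memory need make any progress. Finally, we combine the two constructions into one random sequence of weights, independent of the game. It converges almost surely from every initial profile when $\rho$ has relatively compact range and all equilibria are regular, or when the dimension is finite and $I-D\rho$ is uniformly invertible.

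**Keywords:** Nash equilibrium; best response algorithm; non-convex relaxation; memory; orbit theorem; Runge approximation; Newton method; error bound.

## 1 Introduction

Best response algorithms approximate a Nash equilibrium by solving only the individual problems of the players. In a two-player game the classical algorithm iterates the composition $\rho$ of the best response functions, and it converges when $\rho$ is a contraction [14].

Relaxation enlarges the class of games that can be solved. Morgan [15] used convex relaxations in zero-sum games, and Başar [2] studied relaxations of linear best responses in low dimension. Caruso, Ceparano and Morgan [5] showed that a *non-convex* relaxation, the iteration of $x\mapsto\delta x-(\delta-1)\rho(x)$ with a suitable $\delta>1$, converges in Hilbert spaces when $\rho$ is Lipschitz and strongly monotone with a constant larger than $1$. In [6] they classified the constant relaxations in ratio-bounded games, where the quadratic form of $D\rho$ lies between two constants.

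More recently, Ghosh [11] found two-player strongly monotone games in which continuous best response dynamics have attracting cycles. Latafat, Tatarenko and Bemporad [13] obtained convergence in monotone games by adding a correction step to regularized best responses. For gradient descent-ascent, Shugart and Altschuler [17] proved that time-varying, asymmetric and sometimes negative stepsizes give convergence in bilinear, quadratic and convex-concave problems. Table 1 compares the results closest to ours.

**Table 1: Global convergence of relaxed iterations**

| | Weights | Main assumption |
|---|---|---|
| Li, Başar [14] | no relaxation | contraction |
| Morgan [15] | convex | zero-sum |
| Caruso, Ceparano, Morgan [5, 6] | constant, affine | quadratic form of $D\rho$ on one side of $1$ |
| Shugart, Altschuler [17] (gradient steps) | variable, signed | convex-concave zero-sum |
| Theorem 3.1 (bounded initial residual) | periodic, affine | resolvents bounded on a path from $1$ to infinity |
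| Theorem 4.1 | random, affine, independent of the game | e.g. compact $\rho$ and regular equilibria |

These works leave a basic question open: which games can be solved by relaxing best responses, once non-convex weights are admitted? A relaxed algorithm retains one strategy per player and has two scalar parameters per step, so it looks much weaker than a method that stores and combines all its previous best responses. The aim of this paper is to show that, for Lipschitz best responses with Lipschitz derivatives, it is not.

Our main result, Theorem 2.1, states that the output of every finite algorithm built from preset affine combinations of values of $\rho$ can be emulated by relaxations, uniformly over games with common bounds and independently of the dimension. The reason is that a non-convex relaxation can undo a convex one, and the other player can respond at the very step in which this happens. For one kind of algorithm, the damped Newton method with a polynomial approximation of the inverse, the emulation is explicit and short. This leads to a sharp spectral condition (Theorem 3.1, Propositions 3.1 and 3.2) and to a schedule that uses no information on the game (Theorem 4.1). Our smoothness assumption is stronger than the one in [5, 6].

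Several tools come from other fields.

- The proof of the emulation theorem adapts the vector fields of Sussmann's orbit theorem [18] to Banach spaces. It treats many games at once, as in ensemble control [1].
- Computing in an occupied register and then restoring it is the device of Ben-Or and Cleve [3].
- The role of the polynomial hull of the spectrum is classical for *linear* equations [16], and so is the use of finite differences in Newton–Krylov methods [4].
- The alternation of random search and persistence in Section 4 follows regret testing in finite games [9, 10]. Random relaxations of nonexpansive maps are studied in [7].

Since our weights depend on time, there is no conflict with the impossibility theorem of Hart and Mas-Colell [12] for stationary dynamics.

Section 2 contains the assumptions, the emulation theorem and its first consequences. Section 3 presents the periodic algorithm, its error bounds and the sharpness results. Section 4 constructs the schedule that is independent of the game.

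## 2 Emulation of algorithms with memory

Let $\Gamma=\{2,X,Y,F,G\}$ be a game whose strategy sets $X$ and $Y$ are real Hilbert spaces, with single-valued best responses $r_1:Y\to X$ and $r_2:X\to Y$. We put
$$\rho:=r_1\circ r_2,\qquad \Phi(x):=x-\rho(x),\qquad e(x,y):=\|x-r_1(y)\|+\|y-r_2(x)\|.$$
We call $e$ the *residual*. It vanishes exactly at the Nash equilibria, and $e(x,r_2(x))=\|\Phi(x)\|$. The norm on $X\times Y$ is the sum of the two norms. Any pair of maps $r_1,r_2$ arises from a game, namely from $F=-\|x-r_1(y)\|^2$ and $G=-\|y-r_2(x)\|^2$.

### 2.1 Assumptions

**Definition 2.1** For $L\ge1$ and $M>0$, $\mathcal H(L,M)$ is the class of games in which $r_1$ and $r_2$ are Fréchet differentiable, $r_1,r_2,\rho$ are $L$-Lipschitz, and $Dr_1,Dr_2,D\rho$ are $M$-Lipschitz. The union of these classes is $\mathcal H$.

**Definition 2.2** For $\delta,\sigma\in\mathbb R$, the *move* $(\delta,\sigma)$ is the map
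$$(x,y)\mapsto\big(\delta x+(1-\delta)r_1(y),\ \sigma y+(1-\sigma)r_2(x)\big).$$
A *word* is a finite sequence of moves, played from left to right. A *schedule* is an infinite sequence of moves, and $(x_n,y_n)$ is the profile after $n$ of them.

Weight $1$ means staying put, and weight $0$ means playing the best response. The algorithm of [5] alternates the moves $(1,0)$ and $(\delta,1)$.

A move displaces a profile by at most $\kappa\, e(x,y)$, where $\kappa=\max\{|1-\delta|,|1-\sigma|\}$. In $\mathcal H(L,M)$ the residual is $(1+L)$-Lipschitz. For a word $w$, let $\Lambda_L(w)$ be the product of the numbers $1+(1+L)\kappa$ over its moves. By induction on the length of $w$, every profile $(x',y')$ visited by $w$ from $(x,y)$ satisfies
$$e(x',y')\le\Lambda_L(w)\,e(x,y),\qquad \|(x',y')-(x,y)\|\le\Lambda_L(w)\,e(x,y).\tag{1}$$

**Lemma 2.1.** *If $\delta\ne0$, the word $(\delta,1),(1/\delta,\sigma)$ takes $(z,y)$ to*
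$$\big(z,\ \sigma y+(1-\sigma)\,r_2(\delta z+(1-\delta)r_1(y))\big).$$
*The same holds with the roles of the players exchanged.*

*Proof.* The first move leads to $(\xi,y)$ with $\xi=\delta z+(1-\delta)r_1(y)$. In the second move player 2 responds to $\xi$, while player 1 goes to $\delta^{-1}\xi+(1-\delta^{-1})r_1(y)=z$. ∎

The algorithms with memory that we consider are the following.

**Definition 2.3** A *program* $\Pi$ is a finite array of real numbers $a_j,a_{ji}$, for $0\le i<j\le k$, such that $a_j+\sum_{i<j}a_{ji}=1$. From $\xi_0=x$ it computes
$$\xi_j=a_j\xi_0+\sum_{i<j}a_{ji}\,\rho(\xi_i),\qquad j=1,\dots,k,$$
and it returns $\Pi(x):=\xi_k$.

Finitely many steps of the Mann, Ishikawa, Halpern, inertial or extragradient method for $\Phi(x)=0$, with preset coefficients, form a program. So does a composition of programs.

### 2.2 Emulation theorem

We first describe what can be reached in a single game. The result is needed in Banach spaces, where moves are defined by the same formula.

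**Proposition 2.1.** *Let $X,Y$ be real Banach spaces, and let $r_1,r_2$ be Lipschitz and continuously differentiable. Let $z\in Y$ and $o=r_1(z)$. There is a closed affine subspace $A\subseteq X$ such that*

*(i) $o\in A$ and $\rho(A)\subseteq A$;*

*(ii) for every $a\in A$ and $\eta>0$, some word takes $(o,z)$ to a profile $(x,z)$ with $\|x-a\|<\eta$.*

*Proof.* Let $\mathcal R$ be the closure of the set of those $x$ such that some word takes $(o,z)$ to $(x,z)$. For $\sigma\ne0$ define
$$V_\sigma(x):=r_1\big(\sigma z+(1-\sigma)r_2(x)\big)-x .$$
This vector field is Lipschitz and $C^1$. Hence it has a flow $\varphi_\sigma^t$ defined for all $t\in\mathbb R$, and $(t,x)\mapsto\varphi^t_\sigma(x)$ is $C^1$.

By Lemma 2.1 and continuity, $\mathcal R$ is invariant under $x\mapsto x+tV_\sigma(x)$ for every real $t$. Since Euler's method converges, $\mathcal R$ is invariant under the flows. Let $\mathcal G$ be the group of diffeomorphisms generated by the flows, and let $\mathcal O=\{g(o):g\in\mathcal G\}$. Then $\overline{\mathcal O}\subseteq\mathcal R$.

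Since $V_1(x)=o-x$, the group $\mathcal G$ contains the homotheties
$$h_s(x)=o+s(x-o),\qquad s>0 .$$
Let $\mathcal V$ be the set of the continuous vector fields
$$(g_*V_\sigma)(x):=Dg(g^{-1}x)\,V_\sigma(g^{-1}x),\qquad g\in\mathcal G,\ \sigma\neq0.$$
The field $g_*V_\sigma$ has the flow $g\circ\varphi_\sigma^t\circ g^{-1}\in\mathcal G$. Let $E(x)$ be the closed linear span of $\{W(x):W\in\mathcal V\}$, and put $E:=E(o)$. Each $g_*$ permutes $\mathcal V$, so
$$E(g(x))=Dg(x)\,E(x)\qquad\text{for all }g\in\mathcal G,\ x\in X.\tag{2}$$
We prove in four steps that $A:=o+E$ has the required properties.

1. *$E\subseteq E(x)$ for every $x\in X$.* Since $Dh_s=sI$, (2) gives $E(h_s(x))=E(x)$. Thus $W(h_s(x))\in E(x)$ for all $W\in\mathcal V$ and $s>0$. Letting $s\to0$ we get $W(o)\in E(x)$.

2. *$E(x)=E$ for every $x\in\mathcal O$.* Write $x=g_1(o)$, where
$$g_s=\varphi_{\sigma_k}^{st_k}\circ\dots\circ\varphi_{\sigma_1}^{st_1},\qquad s\in[0,1].$$
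The operators $B_s=[Dg_s(o)]^{-1}$ depend continuously on $s$ in norm, and $B_0=I$. There is $c$ such that $\|v\|\le c\|B_sv\|$ for all $s$ and $v$. By step 1 and (2), $E\subseteq Dg_s(o)E$, that is, $B_sE\subseteq E$.

   If $B_s:E\to E$ is onto, its inverse has norm at most $c$. Then $B_{s'}:E\to E$ is onto whenever $\|B_{s'}-B_s\|<1/c$. By uniform continuity we pass from $s=0$ to $s=1$ in finitely many steps. Hence $B_1E=E$, and $E(x)=E$ by (2).

3. *$\overline{\mathcal O}=o+E$.* A flow line of $V_\sigma$ that starts in $\mathcal O$ stays in $\mathcal O$, so its velocity lies in $E$ by step 2. Therefore $\mathcal O\subseteq o+E$.

   Conversely, let $v=\sum_{j=1}^kc_jW_j(o)$ with $W_j\in\mathcal V$, and let $\psi_j^t\in\mathcal G$ be the flow of $W_j$. The curve $u(s)=\psi_1^{sc_1}\circ\dots\circ\psi_k^{sc_k}(o)$ lies in $\mathcal O$ and satisfies $u(0)=o$, $u'(0)=v$. So the points $h_{1/s}(u(s))\in\mathcal O$ converge to $o+v$ as $s\to0^+$. Such vectors $v$ are dense in $E$.

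4. *$\rho(A)\subseteq A$.* For $x\in\mathcal O$, step 2 gives $V_\sigma(x)\in E$ for all $\sigma\ne0$. Letting $\sigma\to0$ we get $\rho(x)-x\in E$. By step 3 and continuity this holds for all $x\in A$.

Step 4 proves (i). Step 3 and the inclusion $\overline{\mathcal O}\subseteq\mathcal R$ prove (ii). ∎

We now apply the proposition to infinitely many games at once. As in [5], the initial strategy of player 1 is a best response, which can be arranged by the move $(0,1)$.

**Theorem 2.1.** *Let $\Pi$ be a program, let $L\ge1$ and let $M,R,\eta>0$. There is a word $w$, depending only on these data, with the following property. For every $\Gamma\in\mathcal H(L,M)$ and every profile with $x_0=r_1(y_0)$ and $e(x_0,y_0)\le R$, the word $w$ takes $(x_0,y_0)$ to a profile $(x,y)$ such that*
$$\|x-\Pi(x_0)\|\le\eta\,e(x_0,y_0).\tag{3}$$

*Proof.* Suppose that no word has this property. Let $\mathcal W$ be the countable set of words with rational weights. For each $w\in\mathcal W$ choose a game and an initial profile $(x_0,y_0)$ for which (3) fails. Its residual $e_0$ is positive, since words and programs leave an equilibrium fixed. Denote the strategy sets of this game by $X_w,Y_w$, and normalize its best responses by
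$$r_{1,w}(y)=\frac{r_1(y_0+e_0y)-x_0}{e_0},\qquad r_{2,w}(x)=\frac{r_2(x_0+e_0x)-y_0}{e_0}.$$
Moves and programs commute with this change of variables. The normalized maps are $L$-Lipschitz, their derivatives are $MR$-Lipschitz, $r_{1,w}(0)=0$ and $\|r_{2,w}(0)\|=1$. In the normalized game, $w$ started at $(0,0)$ misses $\Pi(0)$ by more than $\eta$.

Let $\mathbf X$ and $\mathbf Y$ be the $\ell^\infty$-sums of the spaces $X_w$ and $Y_w$ over $w\in\mathcal W$. Because the above bounds do not depend on $w$, the componentwise maps $\mathbf r_1:\mathbf Y\to\mathbf X$ and $\mathbf r_2:\mathbf X\to\mathbf Y$ are well defined, Lipschitz and continuously differentiable. Apply Proposition 2.1 to them with $z=0$ and $o=0$.

By (i), every point computed by $\Pi$ from $0$ lies in $A$. By (ii), some word $w^*$ takes $(0,0)$ to a profile whose first component is at distance less than $\eta$ from $\Pi(0)$ in $\mathbf X$. The outcome of a word depends continuously on its weights, so we may take $w^*\in\mathcal W$. The component with index $w^*$ now gives a contradiction. ∎

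**Remark 2.1** The theorem concerns the output of $\Pi$, not its intermediate points, and it gives no bound on the length of $w$. Non-convex weights are indispensable. For $r_1(y)=2y$ and $r_2(x)=x$ on $\mathbb R$, the program $2x-\rho(x)$ finds the equilibrium $0$ at once. Weights in $[0,1]$ never decrease $\min\{x,y\}$ in the positive quadrant.

### 2.3 Consequences and a fitting class of games

The first consequence transfers uniform convergence results from algorithms with memory to relaxations.

**Corollary 2.1.** *Let $\mathcal C\subseteq\mathcal H(L,M)$, $R>0$ and $\theta<1$. Assume that a program $\Pi$ satisfies $\|\Phi(\Pi(x))\|\le\theta\|\Phi(x)\|$ whenever $\Gamma\in\mathcal C$ and $\|\Phi(x)\|\le L^2R$. Then one periodic schedule converges R-linearly to a Nash equilibrium, in every $\Gamma\in\mathcal C$ and from every profile with residual at most $R$.*

*Proof.* From a profile with residual $e\le R$, the move $(0,1)$ leads to $(x_0,y_0)$ with
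$$x_0=r_1(y_0),\qquad e(x_0,y_0)\le Le,\qquad \|\Phi(x_0)\|\le L^2e.$$
Choose $k$ with $\theta^kL^2\le1/4$. Play the word given by Theorem 2.1 for the $k$-fold composition of $\Pi$, with residual bound $LR$ and $\eta=1/(4L(1+L))$. Then play $(1,0)$. The new residual is at most $e/4+(1+L)\eta Le=e/2$.

Repeat the whole word periodically. By (1), the profiles visited in the $j$-th period are within a constant times $2^{-j}$ of each other. So they converge R-linearly, and the limit has zero residual. ∎

The second consequence needs no contraction, monotonicity or spectral assumption.

**Corollary 2.2.** *Let $\Gamma\in\mathcal H$ and let $\rho(X)$ be relatively compact. For every initial profile there is a Nash equilibrium to which suitable words lead arbitrarily close.*

*Proof.* Play $(0,1)$ and take $A$ from Proposition 2.1. By Schauder's theorem, $\rho:A\to A$ has a fixed point $\bar x$. Approach it by (ii), and then play $(1,0)$. ∎

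**Example 2.1** In finite dimension, Corollary 2.2 applies to all games in $\mathcal H$ in which one best response is bounded, for instance to the logit responses of any bimatrix game. In $X=Y=L^2(0,1)$, let
$$r_1(y)(t)=\int_0^t a\Big(\int_0^s y\Big)\,ds,$$
where $a\in C^2(\mathbb R)$ and $a,a',a''$ are bounded. The range of $r_1$ is relatively compact by the Arzelà–Ascoli theorem. So the corollary applies for every Lipschitz $r_2$ with Lipschitz derivative.

**Remark 2.2** For an $N$-player game with joint best response map $r$, take $X=Y=\prod_iX_i$, $r_1=r$ and $r_2=\mathrm{id}$. Then $\rho=r$, and all our results apply to the scheme
$$x_{n+1}=\delta_nx_n+(1-\delta_n)r(y_n),\qquad y_{n+1}=\sigma_ny_n+(1-\sigma_n)x_n .$$
Here $y_n$ is a weighted average of past play, as in fictitious play, so each player keeps one auxiliary vector.

## 3 Periodic approximation of the Nash equilibrium

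Spectra and resolvents refer to the complexified space. An *escape path* is a path $\gamma$ in $\mathbb C$ from $1$ to a point of modulus larger than $L$. Given such a path and a constant $C\ge1$, we consider the following hypothesis on $\Gamma\in\mathcal H(L,M)$.

$(\mathscr S)$ For all $x\in X$ and $\zeta\in\gamma$, the operator $\zeta I-D\rho(x)$ is invertible and $\|(\zeta I-D\rho(x))^{-1}\|\le C$.

### 3.1 The polynomial word

Let $p(\zeta)=\sum_{j=0}^dp_j\zeta^j$ be a real polynomial with $p_0\ne1$. For $\varepsilon\in\,]0,1]$ define
$$c_0=-p_0,\qquad c_j=\frac{(-1)^{j+1}p_j}{1-p_0}\ \ (1\le j\le d),\qquad \delta_j=\frac{1+c_j\varepsilon^j}{\varepsilon}\ \ (0\le j\le d).$$
All the $\delta_j$ are nonzero when $\varepsilon$ is small.

> **Polynomial word $w(p,\varepsilon)$**
>
> (Step 0) Play $(\varepsilon,1)$.
>
> (Step 1) For $j=d,d-1,\dots,1$, play $(\delta_j,1)$ and then $(1/\delta_j,0)$.
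>
> (Step 2) Play $(\delta_0,1)$ and then $(1,0)$.

Player 1 first moves almost to the best response and then extrapolates by large factors. Player 2 either stays put or plays the exact best response. The effect is to evaluate $p(D\rho(x))\Phi(x)$ by Horner's rule.

**Lemma 3.1.** *For every real polynomial $p$ of degree at most $d$ and all $L,M,R,\eta$, there is a word of length $2d+3$ with the following property. If $\Gamma\in\mathcal H(L,M)$ and $\|\Phi(x)\|\le R$, it takes $(x,r_2(x))$ to $(x',r_2(x'))$, where*
$$\|x'-x+p(D\rho(x))\Phi(x)\|\le\eta\|\Phi(x)\|.\tag{4}$$
*All the strategies of player 1 visited by the word lie within $\max\{\|\Phi(x)\|,\|x'-x\|\}$ of $x$. Those of player 2 are images of them under $r_2$.*

*Proof.* If $p_0=1$, replace $p$ by $p+\eta/2$ and $\eta$ by $\eta/2$. So we may use $w(p,\varepsilon)$. Put $f=\Phi(x)$ and $T=D\rho(x)$.

Step 0 takes player 1 to $z=\rho(x)+\varepsilon f$. By Lemma 2.1, player 1 then alternates between $z$ and the points
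$$\xi_j=\delta_jz+(1-\delta_j)\rho(\xi_{j+1}),\qquad j=d,\dots,0,$$
where $\xi_{d+1}:=x$. The word ends at $x'=\xi_0$. Subtracting $x=\rho(x)+f$ gives
$$\xi_j-x=c_j\varepsilon^jf+(1-\delta_j)\big(\rho(\xi_{j+1})-\rho(x)\big).$$
Hence the vectors $v_j=(\xi_j-x)/\varepsilon^j$ satisfy $v_{d+1}=0$ and
$$v_j=c_jf+(\varepsilon-1-c_j\varepsilon^j)\,\Delta_j,\qquad \Delta_j=\frac{\rho(x+\varepsilon^{j+1}v_{j+1})-\rho(x)}{\varepsilon^{j+1}}.\tag{5}$$
Since $\|\Delta_j\|\le L\|v_{j+1}\|$, we have $\|v_j\|\le K\|f\|$ with $K$ depending only on $p$ and $L$. Taylor's formula then gives
$$\|\Delta_j-Tv_{j+1}\|\le\varepsilon MK^2R\,\|f\|.$$

Compare (5) with the recursion
$$v^0_{d+1}=0,\qquad v_j^0=c_jf-Tv^0_{j+1}\ \ (j\ge1),\qquad v_0^0=c_0f-(1+c_0)Tv_1^0 .$$
The coefficients of the two recursions differ by $O(\varepsilon)$. By downward induction, $\|v_j-v_j^0\|\le K'\varepsilon\|f\|$ with $K'$ depending only on $p,L,M,R$. Moreover,
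$$v_0^0=c_0f+(1+c_0)\sum_{j=1}^dc_j(-T)^jf=-p(T)f .$$
So (4) holds when $K'\varepsilon\le\eta$. If also $K\varepsilon\le1$, then $z$ and $\xi_1,\dots,\xi_d$ lie within $\|f\|$ of $x$. ∎

### 3.2 Convergence and error bounds

We need Runge's theorem in a form that is uniform over operators. We include the classical pole-shifting proof.

**Lemma 3.2.** *Given $L$, $C$, an escape path $\gamma$ and $\eta>0$, there is a real polynomial $q$ such that $\|q(T)-(I-T)^{-1}\|\le\eta$ for every operator $T$ on a real Hilbert space with $\|T\|\le L$ and $\|(\zeta I-T)^{-1}\|\le C$ on $\gamma$.*

*Proof.* The functions of $T$ that are limits of complex polynomials, uniformly over these operators, form a closed algebra. By the Neumann series, it contains $(\zeta I-T)^{-1}$ when $\zeta$ is the endpoint of $\gamma$. If it contains $(\zeta I-T)^{-1}$, and $\zeta'\in\gamma$ satisfies $|\zeta'-\zeta|\le1/(2C)$, then it contains
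$$(\zeta'I-T)^{-1}=\sum_{k\ge0}(\zeta-\zeta')^k(\zeta I-T)^{-k-1}.$$
Finitely many such steps lead to $\zeta=1$. Since $T$ is real, replacing the coefficients of a polynomial by their real parts does not increase the error. ∎

We say that $q$ is *accurate* for $T$ if $\|q(T)-(I-T)^{-1}\|\le1/(8(1+L))$. For $\tau\in\,]0,1]$, the *Newton word* $N(q,\tau,R)$ is the word of Lemma 3.1 for $p=\tau q$ and $\eta=\tau/(8(1+L))$.

**Lemma 3.3.** *Let $\Gamma\in\mathcal H(L,M)$, $\|\Phi(x)\|\le R$ and $T=D\rho(x)$. Assume that $\|(I-T)^{-1}\|\le C$ with $C\ge1$, that $q$ is accurate for $T$, and that $4MC^2R\tau\le1$. Then $N(q,\tau,R)$ takes $(x,r_2(x))$ to $(x',r_2(x'))$ with*
$$\|x'-x\|\le\tfrac98C\tau\|\Phi(x)\|,\qquad\|\Phi(x')\|\le(1-\tau/2)\|\Phi(x)\|.$$

*Proof.* With $f=\Phi(x)$, accuracy and (4) give
$$x'-x=-\tau(I-T)^{-1}f+u,\qquad\|u\|\le\frac{\tau\|f\|}{4(1+L)}.$$
This yields the first bound. By Taylor's formula,
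$$\|\Phi(x')\|\le\|f+(I-T)(x'-x)\|+\tfrac M2\|x'-x\|^2\le\big(1-\tau+\tfrac\tau4+MC^2\tau^2\|f\|\big)\|f\|,$$
and the second bound follows. ∎

**Theorem 3.1.** *Given $L$, $C$ and an escape path $\gamma$, there is an integer $d$ with the following property. For all $M,R>0$ there is a word of length $2d+3$ such that, for every $\Gamma\in\mathcal H(L,M)$ satisfying $(\mathscr S)$:*

*(i) $\Gamma$ has a unique Nash equilibrium $(\bar x,\bar y)$;*

*(ii) if $y_0=r_2(x_0)$ and $\|\Phi(x_0)\|\le R$, the periodic repetition of the word gives*
$$\|x_n-\bar x\|\le\beta_n,\qquad\|y_n-\bar y\|\le L\beta_n,\qquad \beta_n:=3C\Big(1-\frac\tau2\Big)^{\lfloor n/(2d+3)\rfloor}\|\Phi(x_0)\|,$$
*where $\tau=\min\{1,1/(4MC^2R)\}$.*

*Proof.* The Hadamard–Lévy theorem [8] states that a $C^1$ map between Banach spaces is a diffeomorphism if its derivative is everywhere invertible with uniformly bounded inverse. By $(\mathscr S)$ at $\zeta=1$, it applies to $\Phi$, and $\Phi^{-1}$ is $C$-Lipschitz. This proves (i), and also $\|x-\bar x\|\le C\|\Phi(x)\|$.

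By Lemma 3.2, one polynomial $q$ is accurate for all the operators $D\rho(x)$ of all these games. Let $d$ be its degree and take the word $N(q,\tau,R)$. By Lemma 3.3, each period multiplies the residual by at most $1-\tau/2$. By Lemmas 3.1 and 3.3, during a period that starts at $x$ player 1 stays within $2C\|\Phi(x)\|$ of $x$, and hence within $3C\|\Phi(x)\|$ of $\bar x$. The bound for player 2 follows because $r_2$ is $L$-Lipschitz. ∎

**Remark 3.1** The damping may be updated after each word, by
$$R_0=R,\qquad\tau_k=\min\{1,1/(4MC^2R_k)\},\qquad R_{k+1}=(1-\tau_k/2)R_k .$$
Then $R_k$ decreases by $1/(8MC^2)$ as long as $\tau_k<1$, and it is halved afterwards. So a residual $\epsilon<R$ is attained within
$$(2d+3)\big(\lceil8MC^2R\rceil+\lceil\log_2(R/\epsilon)\rceil\big)$$
moves, in any dimension. These bounds assume exact best responses. The weights $\delta_j$ are large, and we make no claim of numerical stability.

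**Example 3.1** If the quadratic form of $D\rho$ stays uniformly on one side of $1$, as in [5], then $(\mathscr S)$ holds with a real segment going to the other side.

For a case outside that class, let $X=Y=\mathbb R^2$, $r_2=\mathrm{id}$ and $r_1=I+J+\phi$. Here $J$ is the rotation by a right angle and $\phi$ is $\frac12$-Lipschitz with Lipschitz derivative. Then $(\mathscr S)$ holds along the real axis with $C=2$. However, for $\phi=0$, every map $x\mapsto\delta x+(1-\delta)\rho(x)$ multiplies the norm by $\sqrt{1+(1-\delta)^2}\ge1$. So the scheme of [5] makes no progress, even with variable weights.

### 3.3 Sharpness of the spectral condition

A schedule is *locally exponentially convergent* at an equilibrium $(\bar x,\bar y)$ if, for some $K>0$ and $\theta\in\,]0,1[$,
$$\|(x_n,y_n)-(\bar x,\bar y)\|\le K\theta^n\|(x_0,y_0)-(\bar x,\bar y)\|$$
for all $n$ and all initial profiles near $(\bar x,\bar y)$.

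**Proposition 3.1.** *Let $(\bar x,\bar y)$ be an equilibrium of $\Gamma\in\mathcal H$ and let $T=D\rho(\bar x)$. A locally exponentially convergent schedule exists if and only if $1$ lies in the unbounded component of the resolvent set of $T$. In that case it can be chosen periodic.*

*Proof.* Assume that $1$ lies in the unbounded component. By continuity, $(\mathscr S)$ holds for some $\gamma$ and $C$ when $x$ ranges in a ball around $\bar x$. On a smaller ball, $\|x-\bar x\|$ and $\|\Phi(x)\|$ are comparable. Repeat the move $(1,0)$ followed by $N(q,1,R)$, with $q$ from Lemma 3.2 and $R=1/(4MC^2)$. By Lemma 3.3 the residual is halved in each period, and the initial points of the periods stay within $3C\|\Phi(x_0)\|$ of $x_0$. So they remain in the smaller ball when $x_0$ is close to $\bar x$. Together with (1), this gives the estimate.

Conversely, start any schedule at $(x,r_2(x))$. The derivatives of $x_n$ and $y_n$ with respect to $x$ at $\bar x$ are $P_n(T)$ and $Dr_2(\bar x)Q_n(T)$, where $P_0=Q_0=1$ and
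$$P_{n+1}=\delta_nP_n+(1-\delta_n)\zeta Q_n,\qquad Q_{n+1}=\sigma_nQ_n+(1-\sigma_n)P_n.\tag{6}$$
In particular $P_n(1)=1$. Local exponential convergence implies $\|P_n(T)\|<1$ for large $n$, so $|P_n|<1$ on the spectrum of $T$. By the maximum principle, $|P_n|<1$ on the bounded components of its complement as well. Hence $1$ lies in the unbounded component. ∎

When the spectrum surrounds $1$, memory does not help either.

**Proposition 3.2.** *Let $\Sigma\subseteq\mathbb C$ be compact and symmetric about the real axis, and let $1$ lie in a bounded component of $\mathbb C\setminus\Sigma$. There is a game with linear best responses and unique equilibrium $(0,0)$, in which $D\rho$ is normal with spectrum in $\Sigma$, and an initial profile with $\|x_0\|=1$, such that $\|x_n\|\ge1$ for every schedule and every $n$, and $\|\Pi(x_0)\|\ge1$ for every program $\Pi$.*

*Proof.* Every polynomial satisfies $|P(1)|\le\max_\Sigma|P|$. By the Hahn–Banach and Riesz theorems, there is a measure $\mu$ on $\Sigma$, of total variation at most $1$, with $\int P\,d\mu=P(1)$. Its total mass is $1$, so it is a probability measure. Averaging it with its reflection, we may assume that it is symmetric.

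Let $X=Y=\{u\in L^2(\mu):u(\bar\zeta)=\overline{u(\zeta)}\}$. Let $r_1$ be the multiplication by $\zeta$, let $r_2=\mathrm{id}$, and let $x_0=y_0=1$. The equilibrium is unique because $1\notin\Sigma$. By (6) and Definition 2.3, each $x_n$ and each $\Pi(x_0)$ is a polynomial $P$ with $P(1)=1$. Thus $\|P\|\ge|\int P\,d\mu|=1$. ∎

The bound holds for all weights and coefficients, so it also holds when they are chosen adaptively. If instead $1$ lies in the unbounded component of $\mathbb C\setminus\Sigma$, then one path and one constant give $(\mathscr S)$ for all games in $\mathcal H(L,M)$ whose operators $D\rho(x)$ are normal with spectrum in $\Sigma$. For these classes, Theorem 3.1 and Proposition 3.2 form an exact dichotomy.

## 4 A schedule independent of the game

A fixed escape path may meet the spectrum of $D\rho(x)$ as $x$ varies. We therefore draw a new path for each Newton word. We also insert randomly chosen words, which realize Corollary 2.2 without knowledge of the game.

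### 4.1 Random escape paths

For an integer $n\ge1$, let $\mathcal T_n$ be the class of operators $T$ on real Hilbert spaces such that $\|T\|\le n$, $\|(I-T)^{-1}\|\le n$, and at least one of the following holds:

(a) $T=T_0+T_1$, where $T_0$ has rank at most $n$ and $\|T_1\|\le1/4$;

(b) $\|(\zeta I-T)^{-1}\|\le n$ on the line $\operatorname{Re}\zeta=1$.

These classes increase with $n$.

**Lemma 4.1.** *For all $n\ge1$ and $\alpha,\eta>0$ there is a finite list of real polynomials such that, for each $T\in\mathcal T_n$, the inequality $\|q(T)-(I-T)^{-1}\|\le\eta$ fails for at most a fraction $\alpha$ of the list.*

*Proof.* Consider the segments
$$\gamma_\vartheta=\{1+se^{i\vartheta}:0\le s\le n+2\},\qquad \frac\pi2\le\vartheta\le\frac\pi2+\frac1{2n(n+2)}.$$
They are escape paths for $L=n$, and any two of them meet only at $1$. They lie within $1/(2n)$ of the line $\operatorname{Re}\zeta=1$, so $|\zeta|\ge1/2$ on them. In case (b), the resolvent is bounded by $2n$ on all of them.

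In case (a), for $|\omega|\le3$, write
$$I-\omega T=(I-K(\omega))(I-\omega T_1),\qquad K(\omega)=\omega T_0(I-\omega T_1)^{-1}.$$
The operator $K(\omega)$ has norm at most $12(n+1)$, and its range lies in that of $T_0$. So $\Delta_T(\omega):=\det(I-K(\omega))$ is holomorphic, $\Delta_T(0)=1$, and $|\Delta_T|\le b:=(12n+13)^n$.

The operator $K(\omega)$ vanishes on the orthogonal complement of an invariant subspace of dimension at most $2n$. On that subspace the singular values of $I-K(\omega)$ have product $|\Delta_T(\omega)|$, and each is at most $12n+13$. Therefore $\|(I-K(\omega))^{-1}\|\le b^2/|\Delta_T(\omega)|$, and
$$\|(\zeta I-T)^{-1}\|\le\frac{8b^2}{|\Delta_T(1/\zeta)|}\qquad\text{for }|\zeta|\ge1/2.\tag{7}$$
By Jensen's formula, a holomorphic function on $|\omega|<3$ that is bounded by $b$ and equals $1$ at $0$ has at most $\ell:=\log b/\log(3/2)$ zeros in $|\omega|\le2$.

Fix at least $\ell/\alpha$ distinct segments. We claim that there is $C$ such that each $T\in\mathcal T_n$ satisfying (a) has resolvent bounded by $C$ on all but at most $\ell$ of them. Otherwise there are operators $T^{(m)}$ and more than $\ell$ fixed segments, on each of which the resolvent norm tends to infinity at some points $\zeta_m$. Here the norm is taken to be infinite on the spectrum. Since $\|(I-T^{(m)})^{-1}\|\le n$, we have $|\zeta_m-1|\ge1/(2n)$ for large $m$.

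By Montel's theorem, along a subsequence these points converge and $\Delta_{T^{(m)}}$ converges locally uniformly on $|\omega|<3$. The limit points on different segments are distinct. By (7), the limit function has more than $\ell$ zeros in $|\omega|\le2$, which is impossible. This proves the claim.

The list consists of the polynomials given by Lemma 3.2 for the fixed segments, with the constant $\max\{C,2n\}$. ∎

### 4.2 The algorithm and its convergence

Enumerate the words with rational weights. Let $u_k$ be the $k$-th of them, preceded by $(1,0),(0,1),(1,0)$ and followed by $(1,0)$. Put $A_n=\max_{k\le n}\Lambda_n(u_k)$.

The schedule is divided into stages, each with finitely many possible realizations. Suppose that stages $1,\dots,n-1$ are defined. Let $B_n$ be the largest value of $\Lambda_n$ over the realizations of their concatenation, with $B_1=1$. Put
$$R_n=nA_nB_n,\qquad\tau_n=\frac1{4n^3R_n},$$
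and let $m_n$ be the least positive integer such that
$$(1-\tau_n/2)^{m_n}R_nA_{n+1}\le2^{-n}.\tag{8}$$
Let $\mathcal Q_n$ be the list of Lemma 4.1 for $\alpha=2^{-n}/m_n$ and $\eta=1/(8(1+n))$.

> **Universal algorithm $(\mathcal U)$, stage $n$**
>
> (Exploration) Draw $k$ uniformly from $\{1,\dots,n\}$ and play $u_k$.
>
> (Newton phase) Repeat $m_n$ times: draw $q$ uniformly from $\mathcal Q_n$ and play $N(q,\tau_n,R_n)$, constructed with $L=M=n$.
>
> All draws are independent.

The law of this schedule depends neither on the game nor on the strategy spaces.

**Theorem 4.1.** *Let $\Gamma\in\mathcal H$ and fix any initial profile. Under each of the following assumptions, the sequence generated by $(\mathcal U)$ converges almost surely, in norm, to a Nash equilibrium:*

*(i) $\rho(X)$ is relatively compact and all equilibria are regular, that is, $I-D\rho(\bar x)$ is invertible at every fixed point $\bar x$ of $\rho$;*

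*(ii) $X$ is finite dimensional and $\sup_x\|(I-D\rho(x))^{-1}\|<\infty$;*

*(iii) $\sup\{\|(\zeta I-D\rho(x))^{-1}\|:x\in X,\ \operatorname{Re}\zeta=1\}<\infty$.*

*Proof.* We proceed in four steps.

1. *There are an integer $\nu$ and a number $\kappa\in\,]0,\infty]$ such that $\Gamma\in\mathcal H(\nu,\nu)$, $e(x_0,y_0)\le\nu$, and $D\rho(x)\in\mathcal T_\nu$ whenever $\|\Phi(x)\|\le\kappa$.*

   In cases (ii) and (iii) this holds with $\kappa=\infty$. In case (i), the derivatives of the compact map $\rho$ are compact operators [8], hence norm limits of operators of finite rank. So each fixed point has a neighbourhood on which $D\rho$ belongs to one class $\mathcal T_n$. The set of fixed points is compact, so one class serves on an open set containing it. Every sequence with $\Phi(x_j)\to0$ has a subsequence converging to a fixed point. Therefore this open set contains $\{\|\Phi\|\le\kappa\}$ for some $\kappa>0$.

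   Call stage $n\ge\nu$ *promising* if the residual at the start of its Newton phase is at most $\kappa$. By (1), this residual is always at most $R_n$.

2. *Almost surely, infinitely many stages are promising.*

   Only case (i) needs a proof. After the first three moves of any exploration, the profile is $(x,r_2(x))$ with $x$ in the compact set $\overline{\rho(X)}$. For each such $x$, Corollary 2.2 gives a word which, followed by $(1,0)$, leads to a residual smaller than $\kappa$. By continuity, the word may be taken rational, and it works on a neighbourhood of $x$.

   Finitely many such neighbourhoods cover $\overline{\rho(X)}$. Hence, for large $n$ and whatever the past, stage $n$ is promising with conditional probability at least $1/n$. Since $\sum1/n=\infty$, Lévy's conditional Borel–Cantelli lemma gives the assertion.

3. *Almost surely, only finitely many Newton words are faulty.*

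   We call a Newton word of stage $n$ *faulty* if it starts at a point $x$ with $D\rho(x)\in\mathcal T_n$ and its polynomial is not accurate for $D\rho(x)$, with $L=n$. The point $x$ is determined before the polynomial is drawn. By Lemma 4.1, stage $n$ contains a faulty word with probability at most $m_n\cdot2^{-n}/m_n=2^{-n}$. The Borel–Cantelli lemma applies.

4. *Convergence.*

   By steps 2 and 3, almost surely there is a promising stage $n_0$ such that $2^{-n_0}\le\kappa$ and no word is faulty from that stage on. Let stage $n\ge n_0$ be promising. By induction, Lemma 3.3 with $L=M=C=n$ applies to each of its Newton words: the residual decreases, so it stays below $\min\{\kappa,R_n\}$.

   By (8), the stage ends with residual at most $2^{-n}/A_{n+1}$. By (1), the next exploration stays within $2^{-n}$ of its initial profile and ends with residual at most $2^{-n}\le\kappa$. So stage $n+1$ is promising as well.

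   In the Newton phase of stage $n+1$, the $j$-th word ($j\ge0$) starts with residual
   $$e_j\le(1-\tau_{n+1}/2)^j\,2^{-n}.$$
   Since $\|(I-D\rho)^{-1}\|\le\nu$ at its initial point, it displaces player 1 by at most $2\nu\tau_{n+1}e_j$. These displacements add up to at most $4\nu2^{-n}$. By Lemma 3.1, the intermediate strategies of player 1 add at most $2\nu2^{-n}$, and those of player 2 are their images under the $\nu$-Lipschitz map $r_2$.

   Thus the whole of stage $n+1$ stays within $(1+6\nu(1+\nu))2^{-n}$ of its initial profile. These bounds are summable, so the sequence of profiles is a Cauchy sequence. Its limit has zero residual and is therefore a Nash equilibrium. ∎

**Remark 4.1** Case (i) allows several equilibria, including those that repel every convex relaxation. Case (ii) contains all finite dimensional games with affine best responses and a unique equilibrium. Case (iii) contains the games of [5] that belong to $\mathcal H$. Without regularity, step 2 with $\kappa=1,\frac12,\frac13,\dots$ still shows that, if $\rho(X)$ is relatively compact, some equilibrium is almost surely a cluster point of the sequence.

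**Remark 4.2** By Proposition 3.2, the finite dimension cannot be dropped in case (ii). We claim no rate of convergence for $(\mathcal U)$. We do not know whether a deterministic schedule has the property of Theorem 4.1, or whether the whole sequence can be made to converge in case (i) without regularity.

## References

[1] A. Agrachev, Yu. Baryshnikov, and A. Sarychev. "Ensemble controllability by Lie algebraic methods". In: *ESAIM Control Optim. Calc. Var.* 22 (2016).

[2] T. Başar. "Relaxation techniques and asynchronous algorithms for on-line computation of non-cooperative equilibria". In: *J. Econ. Dyn. Control* 11 (1987), pp. 531–549.

[3] M. Ben-Or and R. Cleve. "Computing algebraic formulas using a constant number of registers". In: *SIAM J. Comput.* 21 (1992), pp. 54–58.

[4] P. N. Brown and Y. Saad. "Hybrid Krylov methods for nonlinear systems of equations". In: *SIAM J. Sci. Stat. Comput.* 11 (1990), pp. 450–481.

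[5] F. Caruso, M. C. Ceparano, and J. Morgan. *An Adjustment Process-based Algorithm with Error Bounds for Approximating a Nash Equilibrium*. CSEF Working Paper 502, version of March 2020. See also *SIAM J. Optim.* 30 (2020), pp. 1638–1663.

[6] F. Caruso, M. C. Ceparano, and J. Morgan. "Affine relaxations of the best response algorithm: global convergence in ratio-bounded games". In: *SIAM J. Optim.* 33 (2023). Earlier version: CSEF Working Paper 593.

[7] P. L. Combettes and J. I. Madariaga. *A Geometric Framework for Stochastic Iterations*. 2025. arXiv:2504.02761.

[8] K. Deimling. *Nonlinear Functional Analysis*. Berlin: Springer, 1985.

[9] D. P. Foster and H. P. Young. "Regret testing: learning to play Nash equilibrium without knowing you have an opponent". In: *Theor. Econ.* 1 (2006), pp. 341–367.

[10] F. Germano and G. Lugosi. "Global Nash convergence of Foster and Young's regret testing". In: *Games Econ. Behav.* 60 (2007), pp. 135–154.

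[11] A. Ghosh. *Continuous Best-Response Dynamics in Concave Games*. 2026. arXiv:2612.39751.

[12] S. Hart and A. Mas-Colell. "Uncoupled dynamics do not lead to Nash equilibrium". In: *Amer. Econ. Rev.* 93 (2003), pp. 1830–1836.

[13] P. Latafat, T. Tatarenko, and A. Bemporad. *Correcting best responses: Decision-dependent proximal point methods for monotone games*. 2026. arXiv:2612.21003.

[14] S. Li and T. Başar. "Distributed algorithms for the computation of noncooperative equilibria". In: *Automatica* 23 (1987), pp. 523–533.

[15] J. Morgan. "Méthode directe de recherche du point de selle d'une fonctionnelle convexe-concave et application aux problèmes variationnels elliptiques avec deux contrôles antagonistes". In: *Int. J. Comput. Math.* 4 (1974), pp. 143–175.

[16] O. Nevanlinna. *Convergence of Iterations for Linear Equations*. Basel: Birkhäuser, 1993.

[17] H. Shugart and J. M. Altschuler. *Negative Stepsizes Make Gradient-Descent-Ascent Converge*. 2025. arXiv:2505.01423.

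[18] H. J. Sussmann. "Orbits of families of vector fields and integrability of distributions". In: *Trans. Amer. Math. Soc.* 180 (1973), pp. 171–188.
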